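# Johnson's "sufficientness" postulates determine the sampling model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson's "sufficientness" postulate and its nonparametric descendants identify a prior from the sampling information that enters its predictive distribution. They do so once the likelihood has been chosen: multinomial for species-sampling models, and a Bernoulli process for features-sampling models. We show that the postulates also identify the likelihood. Consider exchangeable individuals, each displaying a finite set of arbitrarily dependent features. Suppose that prediction uses only the sample size and the feature frequencies, and that the law of the number of new features uses only the sample size and the number of distinct features. Under a regularity condition, exactly three families remain: Gibbs-type species-sampling models, Bernoulli processes with a mixed Poisson or mixed binomial prior, and models with finitely many equally likely features. If the law of the number of new features uses the sample size alone, only the Dirichlet process and completely random measures remain.

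## 1 Introduction

By de Finetti's theorem, an exchangeable sequence $(Z_j)_{j\ge1}$ can be specified through a likelihood and a prior. It can also be specified through the conditional laws of $Z_{n+1}$ given $\mathbf Z_n=(Z_1,\dots,Z_n)$. A "sufficientness" postulate connects the two descriptions: it states which statistics these laws may use, and deduces the prior. The first such result, due to Johnson (1932), leads to the symmetric Dirichlet distribution.

Two nonparametric theories have followed. In species-sampling models (Pitman (1996)), each individual carries one label. Postulates of increasing generality characterize the Dirichlet process (Regazzini (1978); Lo (1991)), the Pitman–Yor process (Zabell (1997)) and Gibbs-type priors (De Blasi et al. (2015); Bacallado et al. (2017)). In features-sampling models, each individual carries a set of conditionally independent features. Camerlenghi and Favaro (2021) obtained postulates within the class of scaled process priors, and asked for a general classification parallel to the one for species. Beraha et al. (2025) then characterized Poisson, mixed Poisson and mixed binomial priors among all priors for the Bernoulli process.

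Each theory starts by fixing how the features of one individual depend on each other: they are mutually exclusive, or conditionally independent. This assumption concerns the latent parameter, which a predictive characterization is meant to deduce. It also leaves out most set-valued data, such as the edges of a network or records that cannot be empty.

In this paper we remove that assumption. Let $\tilde\Pi$ be an arbitrary random probability on the finite subsets of $\mathbb N=\{1,2,\dots\}$, and let

$$
X_j\mid\tilde\Pi\overset{\rm iid}{\sim}\tilde\Pi,\qquad Z_j=\sum_{i\in X_j}\delta_{\tilde w_i},\tag{1}
$$

where the labels $\tilde w_i$ are i.i.d. from a non-atomic law $P$, independently of everything else. We call (1) a *set-sampling model*. It is the general exchangeable feature allocation of Broderick et al. (2013), without features confined to a single individual.

We classify the regular set-sampling models that obey the postulates of Camerlenghi and Favaro (2021), requiring only that the joint predictive distribution be a function of the frequencies. Apart from finite populations of equally likely features, the postulates force either mutual exclusion or conditional independence. Thus the two existing theories are branches of a single theorem, and no third theory with infinitely many features exists under these postulates.

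Section 2 recalls the two classical families and the postulates. Section 3 describes the set-sampling models whose predictions use only frequencies. Section 4 proves the classification, and Section 5 discusses its assumptions.

## 2 Species-sampling and features-sampling models

Suppose that $\mathbf Z_n$, with $n\ge1$, displays $K_n=k$ distinct features, numbered in any order, with frequencies $\mathbf m=(m_1,\dots,m_k)$. Let $Y_{n+1}$ be the number of new features in $Z_{n+1}$. Let $A^*_{n+1,i}$ indicate whether $Z_{n+1}$ displays the $i$th old feature. We call $\mathbb P(A^*_{n+1,i}=1\mid\mathbf Z_n)$ the *recurrence probability*. We write $[k]=\{1,\dots,k\}$, and use $(a)_n$ and $N^{\underline k}$ for rising and falling factorials.

**Definition 2.1.** A model is of *type A* if each individual displays at most one feature and the following holds for some $\sigma<1$, $b\ge0$ and weights $V_{n,k}$. Each division of $[n]$ into $m_0$ individuals without features and $k$ species of sizes $m_1,\dots,m_k$ has probability

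$$
V_{n,k}\,(b)_{m_0}\prod_{i=1}^k(1-\sigma)_{m_i-1}.\tag{2}
$$

For $b=0$ every individual has a species, and these are the Gibbs-type priors of Gnedin and Pitman (2006). A positive $b$ allows blank observations. A new species appears with probability $V_{n+1,k+1}/V_{n,k}$, and the recurrence probability is $(m_i-\sigma)V_{n+1,k}/V_{n,k}$.

**Definition 2.2.** A model is of *type B* if features are displayed conditionally independently, with probabilities in $(0,1)$ that form one of the following point processes:

- a *mixed Poisson process*, that is, a Poisson process with intensity $\gamma\nu$, where $\gamma\ge0$ is random and $\int p\,\nu(dp)<\infty$;
- a *mixed binomial process*, that is, a finite random number $N$ of independent draws from a probability $\nu$.

A Poisson process with non-random intensity gives a completely random measure (CRM) prior; see James (2017).

Camerlenghi and Favaro (2021, Section 5) proposed three postulates, which restrict the sampling information as follows.

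| Postulate | Law of $Y_{n+1}$ | Recurrence probability |
|---|---|---|
| i) | $n$ | $n,m_i$ |
| ii) | $n,k$ | $n,m_i$ |
| iii) | $n,k$ | $n,k,m_i$ |

They posed them for predictive distributions of *product form*, under which $Y_{n+1},A^*_{n+1,1},\dots,A^*_{n+1,k}$ are independent given $\mathbf Z_n$. They conjectured that i) characterizes CRMs, and noted the lack of examples for iii). We do not impose the product form.

The closest results are the following. Among species-sampling models, the law of $Y_{n+1}$ depends only on $n$ for the Dirichlet process alone, and only on $(n,k)$ for Gibbs-type priors (De Blasi et al. (2015, Proposition 1)). For the Bernoulli process, the corresponding classes are CRMs and type B (Beraha et al. (2025, Theorem 4), who also allow dependent labels). Battiston et al. (2018) had earlier characterized a subclass of type B through its probability function. Each of these results fixes the likelihood or the probability function in advance, and our proofs do not use them.

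## 3 Set-sampling models

### 3.1 Sampling structure

A *pattern* is a finite list $M=(B_1,\dots,B_n)$ of finite subsets of $\mathbb N$, called its rows. It is a *$k$-pattern* if the union of its rows is $[k]$. Concatenation of patterns is written $ML$. We write $M\sim M'$ if the two patterns have the same length and the same frequency vector $\sum_j\mathbf 1_{B_j}$. For a function $w$ on sets, put $w^M=\prod_jw(B_j)$. Define

$$
q(M)=\mathbb E\sum_\varphi\prod_{j=1}^n\tilde\Pi(\varphi(B_j)),
$$

where $\varphi$ runs over the injections of $\bigcup_jB_j$ into $\mathbb N$. The function $q$ is invariant under reordering rows and relabelling features. We call $M$ *possible* if $q(M)>0$. Sublists and repetitions of a possible pattern are possible.

For a $k$-pattern $M$, the number $q(M)/k!$ is the probability of observing $M$ when the features are numbered uniformly at random. Hence $q$ is finite and determines the law of $(Z_j)_{j\ge1}$. When the sample has pattern $M$,

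$$
\mathbb P(Y_{n+1}=y,\ \mathbf A^*_{n+1}=\mathbf a\mid\mathbf Z_n)=\frac{q(M,B)}{y!\,q(M)},\tag{3}
$$

where $B=\{i:a_i=1\}\cup\{k+1,\dots,k+y\}$.

We study two postulates, required for all $n\ge1$ and all possible samples.

**(F)** The probability (3) is a function $f(y,\mathbf a;n,k,\mathbf m)$.

**(K)** The probability $\mathbb P(Y_{n+1}=y\mid\mathbf Z_n)$ is a function $g(y;n,k)$.

Postulate (F) is the general form of the predictive distribution in Camerlenghi and Favaro (2021). Every species-sampling model and every prior for the Bernoulli process satisfies it. Postulate (K) is implied by each of i)–iii).

Let $D=\{s\ge0:\mathbb P(|X_1|=s)>0\}$. We assume $D\ne\{0\}$, and let $d$ be its least positive element. A set is *admissible* if its size lies in $D$, and a pattern is admissible if its rows are.

**Definition 3.1.** A set-sampling model is *regular* if:

**(R1)** almost surely, $\tilde\Pi\{B:i\in B\}<1$ for every $i$;

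**(R2)** after every possible sample and for every $s\in D$, the next individual has positive probability of displaying exactly $s$ features, all of them new.

Species-sampling models with infinitely many positive weights are regular. So are features-sampling models with an infinite summable sequence of weights in $(0,1)$. The total number of features may also be finite, provided that its distribution is unbounded.

The third family in our classification is a coupon collector's scheme with group drawings.

**Definition 3.2.** Let $(h_s)_{s\ge0}$ be non-negative constants, and put $G_k=\sum_sh_s\binom ks$. A model is of *type C* if, for a finite random $N$ with $G_N>0$, we have $\tilde\Pi(B)=h_{|B|}/G_N$ for $B\subset[N]$.

We regard $h$ as the function $B\mapsto h_{|B|}$. For a $k$-pattern of length $n$, type C gives

$$
q(M)=\mathbb E\big[N^{\underline k}G_N^{-n}\big]\,h^M.\tag{4}
$$

Type A gives (2) when all rows have size at most one. With $\Phi_n=\int(1-(1-p)^n)\,\nu(dp)$, type B gives

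$$
q(M)=V_{n,k}\prod_{i=1}^k\int p^{m_i}(1-p)^{n-m_i}\nu(dp),\tag{5}
$$

where $V_{n,k}$ is $\mathbb E[\gamma^ke^{-\gamma\Phi_n}]$ or $\mathbb E[N^{\underline k}(1-\Phi_n)^{N-k}]$. Substitution in (3) shows that all three types satisfy (F) and iii). Type B also satisfies ii) and has product form.

### 3.2 Models whose predictions use only frequencies

Given positive numbers $(h_s)_{s\in D}$, set $h_s=0$ for $s\notin D$. A probability $\pi$ on the admissible subsets of a given set is *$h$-balanced* if

$$
(\pi/h)^M=(\pi/h)^{M'}\quad\text{for all admissible }M\sim M'.
$$

This property is unchanged if $h_s$ is replaced by $az^sh_s$ with $a,z>0$. The basic example is $\pi(B)\propto h_{|B|}\prod_{i\in B}x_i$, a Bernoulli process tilted by its size. Laws of this kind appear in the restricted Indian buffet process (Doshi-Velez and Williamson (2017)) and, with $h$ an indicator, in the constrained frequency models of Campbell et al. (2018). The next theorem derives the weights $h$ from (F).

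**Theorem 3.1.** *A regular model satisfies (F) if and only if $\tilde\Pi$ is almost surely $h$-balanced for some non-random $h$. In that case every admissible pattern is possible.*

*Proof.* If $\tilde\Pi$ is $h$-balanced, then $q(M)/h^M$ is the same for equivalent admissible patterns, and (3) gives (F).

Conversely, assume (F). Adding the rows of $L$ one at a time gives

$$
\frac{q(ML)}{q(M)}=\frac{q(M'L)}{q(M')}\quad\text{for all possible }M\sim M'\text{ and all }L.\tag{6}
$$

Take rows $B_1,B_2$ and features $i\in B_1\setminus B_2$, $j\in B_2\setminus B_1$. Interchanging $i$ and $j$ in these two rows gives a pair $(B_1',B_2')$ that is both equivalent to $(B_1,B_2)$ and a relabelling of it. Hence $q(B_1,B_2,L)=q(B_1',B_2',L)$: this follows from (6) if the pair is possible, and otherwise both sides vanish.

Any two binary matrices with the same row and column sums are connected by such interchanges (Ryser (1957)). Therefore $q(M)$ depends only on the row sizes and the frequencies.

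Let $M$ be admissible, with row sizes summing to $t\ge1$, and relabel it so that its rows lie in $[t]$. Let $E$ have disjoint rows of the same sizes, with union $[t]$. By (R2), $E$ is possible, and so is its $t$-fold repetition. The concatenation of the $t$ cyclic relabellings of $M$ has the same row sizes and frequencies as this repetition. It is therefore possible, and so is $M$. The case $t=0$ is immediate.

For admissible $M\sim M'$, let $v_s$ be the number of rows of size $s$ in $M$ minus the number in $M'$. The resulting vectors $v$ form a subgroup $\Gamma$ of the free abelian group on $D$. If $L\sim L'$ gives the same $v$, then $ML'$ and $M'L$ have the same frequencies and, up to order, the same row sizes. By (6),

$$
\frac{q(M)}{q(M')}=\frac{q(ML')}{q(M'L')}=\frac{q(M'L)}{q(M'L')}=\frac{q(L)}{q(L')}.
$$

Thus this ratio is a function of $v$. By (6) again, it is a homomorphism from $\Gamma$ to the multiplicative group $(0,\infty)$. That group is divisible, so the homomorphism extends to the free abelian group on $D$ and has the form $\prod_sh_s^{v_s}$. Consequently $q(M)/h^M=q(M')/h^{M'}$.

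Finally, with $w=\tilde\Pi/h$,

$$
\mathbb E\sum_\varphi\big(w^{\varphi(M)}-w^{\varphi(M')}\big)^2=\frac{q(MM)}{h^{MM}}-2\frac{q(MM')}{h^{MM'}}+\frac{q(M'M')}{h^{M'M'}}=0.
$$

There are countably many pairs $M\sim M'$, so $\tilde\Pi$ is almost surely $h$-balanced. $\square$

Let $\mathscr F_k$ be the family of admissible subsets of $[k]$. Let $C_k$ be the set of probabilities on $\mathscr F_k$ whose support covers $[k]$. The *restriction* $\pi_{|k}$ is the law $\pi$ conditioned on $\{B\subset[k]\}$, when this event has positive probability. Restrictions of balanced laws are balanced.

If $D$ contains an element $s\ge2$, fix an integer $k_1>s$. If $D$ has more than one element, choose $k_1$ so that $[0,k_1]$ contains at least two of them.

Parts (a) and (b) below are standard facts on log-linear models (Birch (1963); Geiger et al. (2006)). We include their short proofs.

**Lemma 3.1.** *Let $\pi$ be an $h$-balanced probability on $\mathscr F_l$.*

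*(a) For some $\lambda\in\mathbb R^l$, the support of $\pi$ is the set of maximizers of $\lambda(B)=\sum_{i\in B}\lambda_i$ over $\mathscr F_l$.*

*(b) If $\pi$ has full support, then $\pi=\pi_x$ for some $x\in(0,\infty)^l$, where $\pi_x(B)\propto h_{|B|}\prod_{i\in B}x_i$. No other balanced law has the same marginals $\pi\{B:i\in B\}$.*

*(c) If $l>k\ge k_1$, $\pi\in C_l$, and $\pi_{|k}$ has full support, then $\pi$ has full support.*

*Proof.* (a) The average of the vectors $\mathbf 1_B$ over the support lies in the relative interior of a face of $\operatorname{conv}\{\mathbf 1_B:B\in\mathscr F_l\}$. This face contains the support. The average is rational, so it is a convex combination of all vertices of the face with positive rational coefficients. Clearing denominators gives $M\sim M'$, where $M$ uses only sets in the support and $M'$ uses every vertex of the face. Hence all these vertices are in the support.

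(b) Balance says that $\log(\pi/h)$ is orthogonal to the integer relations among the vectors $(1,\mathbf 1_B)$. These span the real relations, so $\log(\pi/h)$ is affine in $\mathbf 1_B$.

If a balanced $\pi'\ne\pi$ has the same marginals, then $\pi'-\pi$ is a real relation, and there is an integer relation with the same signs. Its positive and negative parts give $M\sim M'$ with $(\pi'/\pi)^M>1>(\pi'/\pi)^{M'}$. This contradicts balance.

(c) The function $\lambda(B)$ of (a) is constant on $\mathscr F_k$. Since $0<s<k$, we get $\lambda_1=\dots=\lambda_k$. The common value is zero if $D$ has two or more elements. If $D=\{s\}$, we may subtract it from every $\lambda_i$. The maximum of $\lambda(B)$ is then zero. Joining $j>k$ to $s-1$ elements of $[k]$ shows that $\lambda_j\le0$. Every $j$ lies in a maximizer, so $\lambda=0$. $\square$

## 4 Predictive characterizations for set-sampling models

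We first turn (K) into an independence property. It resembles the neutrality used to characterize Dirichlet distributions (Fabius (1973)), but here it concerns $\sigma$-finite measures. From now on all patterns are admissible.

**Lemma 4.1.** *Let $k\ge d$, and let $J$ be a measure on $C_k\times(0,1]$. Suppose that, for every $k$-pattern $M$ and every integer $t$ at least its length,*

$$
\int\pi^Mr^t\,J(d\pi,dr)=\alpha(M)\,\omega_t,\qquad \alpha(M),\,\omega_t\in(0,\infty).
$$

*Then $J=\mu\otimes\tau$. Here $\mu$ is the unique measure on $C_k$ with $\int\pi^Md\mu=\alpha(M)$ for all $k$-patterns, and it is $\sigma$-finite. The measure $\tau$ is non-zero and finite on every $[\varepsilon,1]$.*

*Proof.* The measures $\tau_M(dr)=\alpha(M)^{-1}\int\pi^MJ(d\pi,dr)$ share all their sufficiently high moments. They live on $(0,1]$, so by uniqueness in the Hausdorff moment problem they equal one measure $\tau$. For Borel $U\subset[\varepsilon,1]$ we obtain

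$$
\int\pi^MJ(d\pi,U)=\alpha(M)\tau(U)<\infty.
$$

Finite integrals of this kind determine a measure $\mu$ on $C_k$. Indeed, the integrals of $\pi^{ML}$ are the moments of the finite measure $\pi^M\mu(d\pi)$, and the countably many sets $\{\pi^M>0\}$ cover $C_k$. This also shows that $\mu$ is $\sigma$-finite. Hence $J(\cdot\times U)=\tau(U)\mu$ for a single $\mu$. $\square$

For an injection $\varphi:[k]\to\mathbb N$, put $R_\varphi=\tilde\Pi\{B\subset\varphi([k])\}$. When $R_\varphi>0$, put $\pi_\varphi(B)=\tilde\Pi(\varphi(B))/R_\varphi$ for $B\in\mathscr F_k$.

**Proposition 4.1.** *Let a regular model satisfy (F) and (K). For each $k\ge d$ there is a non-zero $\sigma$-finite measure $\mu_k$ on $C_k$, invariant under relabelling, with the following properties.*

*(a) For $k$-patterns of length $n$, we have $q(M)=U_{n,k}\int\pi^Md\mu_k$ with constants $U_{n,k}>0$. A Borel subset of $C_k$ is $\mu_k$-null if and only if it almost surely contains no $\pi_\varphi$.*

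*(b) Let $y\ge1$ satisfy $s-k\le y\le s$ for some $s\in D$. On the set $\{\pi_{|k}\in C_k\}$, the map $\pi\mapsto(\pi_{|k},\pi\{B\subset[k]\})$ sends the measure*

$$
\pi\{B\supset[k+y]\setminus[k]\}\,\mu_{k+y}(d\pi)
$$

*to $\mu_k\otimes\eta_{k,y}$, where $\eta_{k,y}$ is non-zero and finite on every $[\varepsilon,1]$.*

*(c) On the set $\{\pi_{|k}\in C_k\}$, the map $\pi\mapsto(\pi_{|k},\pi\{B\ni k+1\})$ sends $\mu_{k+1}$ to $\mu_k\otimes\rho_k$, where $\rho_k$ is a non-zero locally finite measure on $(0,1)$.*

*Proof.* Let $J_k=\mathbb E\sum_\varphi\delta_{(\pi_\varphi,R_\varphi)}$, summing over those $\varphi$ with $\pi_\varphi\in C_k$. Then $q(M)=\int\pi^Mr^ndJ_k$. Let $n_k$ be the least length of a $k$-pattern, and put $U_{n,k}=\prod_{n_k\le j<n}g(0;j,k)$. This is positive by Theorem 3.1. Summing over all lists $L$ of $t-n$ rows in $\mathscr F_k$, postulate (K) gives

$$
\int\pi^Mr^tdJ_k=\sum_Lq(ML)=\frac{q(M)}{U_{n,k}}\,U_{t,k}.
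$$

Lemma 4.1 yields $J_k=\mu_k\otimes\tau_k$, which proves (a). Invariance under relabelling follows from the uniqueness of $\mu_k$.

Let $J$ be the image measure in (b). Sum $q(M,L,B)$ over the same $L$, and over all $B\in\mathscr F_{k+y}$ containing $[k+y]\setminus[k]$. Evaluating the sum first by (a) at level $k+y$, and then by (K), gives

$$
U_{t+1,k+y}\int\pi^Mr^tdJ=y!\,g(y;t,k)\,U_{t,k}\int\pi^Md\mu_k.
$$

Theorem 3.1 and the condition on $y$ give $g(y;t,k)>0$, so Lemma 4.1 proves (b). For $y=1$ the weight is $1-r$, which is positive on $C_{k+1}$. Dividing by it proves (c). $\square$

We can now prove the main result. Its key step compares the discovery of one feature with the simultaneous discovery of two.

**Theorem 4.1.** *A regular set-sampling model satisfies (F) and (K) if and only if $(Z_j)_{j\ge1}$ has the law of a model of type A, B or C.*

*Proof.* The three types were seen to satisfy the postulates in Section 3.1. For the converse, take $h$ from Theorem 3.1 and $\mu_k,\rho_k$ from Proposition 4.1. Then $\mu_k$-almost every law is balanced. Put $\pi_k^*(B)=h_{|B|}/G_k$ on $\mathscr F_k$.

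We shall use the following observation.

$(*)$ *If every $\mu_k$ is concentrated at $\pi_k^*$, the model is of type C.*

Indeed, let $I$ be the union of the sets in the support of $\tilde\Pi$. Every finite subset of $I$ lies in a finite union of such sets. By Proposition 4.1(a), $\tilde\Pi(B)/h_{|B|}$ is therefore a positive constant over the admissible $B\subset I$. This forces $I$ to be finite, and we take $N=|I|$.

**Step 1: at most one feature per individual.** Suppose that $D\subset\{0,1\}$. For a $k$-pattern $M$ with $m_0$ empty rows, let $P_0,P_1,\dots,P_k$ be the means of $\pi(\emptyset),\pi(\{1\}),\dots,\pi(\{k\})$ under the normalized measure $\pi^M\mu_k(d\pi)$. For $k\ge2$, let $M^-$ be $M$ without its rows $\{k\}$. Proposition 4.1(c) gives

$$
\int\pi^Md\mu_k=\int\pi^{M^-}d\mu_{k-1}\int u^{m_k}(1-u)^{n-m_k}\rho_{k-1}(du).
$$

By symmetry, two facts follow:

- for $k\ge2$ and $i\ge1$, $P_i$ depends only on $(n,k,m_i)$;
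- for $i\ge1$, the ratio $P_j/P_i$ is unchanged when a feature other than $i,j$ is deleted together with its rows.

Thus $P_2/P_1$ depends only on $(m_0,m_1,m_2)$. Taking $k=3$ and replacing $(m_0,m_3)$ by $(0,m_0+m_3)$ shows that it does not depend on $m_0$. Let $w(m)$ be its value at $(m_1,m_2)=(1,m)$, and let $w_0(m_0)$ be the value of $P_0/P_1$ at $m_1=1$. Adjoining a feature of frequency one shows that

$$
(P_0,P_1,\dots,P_k)\propto(w_0(m_0),w(m_1),\dots,w(m_k)).
$$

We now use Johnson's linearity argument. Since $P_3$ depends only on $(n,m_3)$ when $k=3$, the sum $w_0(m_0)+w(m_1)+w(m_2)$ depends only on $m_0+m_1+m_2$. Hence $w$ is affine, and positivity makes its slope non-negative. If $0\in D$, then $w_0$ is affine with the same slope.

If the slope is positive, rescale so that $w(m)=m-\sigma$ and $w_0(m_0)=m_0+b$. Here $\sigma<1$, and $b=0$ exactly when $0\notin D$. The weights sum to $n+b-k\sigma$. Building $M$ from $(\{1\},\dots,\{k\})$ one row at a time gives (2). For $k=0$, formula (2) simply defines $V_{n,0}$.

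If the slope is zero, the $P_i$ do not depend on the $k$-pattern $M$. Then $\pi^M\mu_k$ has the moments of a point mass, and $(*)$ applies with $(h_0,h_1)=(w_0,w)$.

In the remaining steps, $D$ contains an element $s\ge2$.

**Step 2: the odds ratio of two new features is constant.** For $k\ge k_1$ and $x\in(0,\infty)^k$, put

$$
H_j(x)=\sum_{B\subset[k]}h_{|B|+j}\prod_{i\in B}x_i,\qquad r_k(x)=\frac{H_1(x)}{H_0(x)},\qquad\kappa_k(x)=\frac{H_0(x)H_2(x)}{H_1(x)^2}.
$$

The functions $H_0,H_1,H_2$ are positive, and $H_j(x,z)=H_j(x)+zH_{j+1}(x)$.

Let $\Theta_k=\{\pi_x:x\in(0,\infty)^k\}$. By the choice of $k_1$, the law $\pi_x$ determines $x$, except for a common factor when $D$ is a singleton. In either case it determines $\kappa_k(x)$.

The laws in $\Theta_{k+1}$ that restrict to $\pi_x$ are the $\pi_{(x,z)}$ with $z>0$. Under such a law, feature $k+1$ has probability $u$ given by

$$
t:=\frac u{1-u}=z\,r_k(x).\tag{7}
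$$

This identifies $\Theta_{k+1}$ homeomorphically with $\Theta_k\times(0,1)$. By Lemma 3.1(c) and Proposition 4.1(c), the measure $\mu_{k+1}$ equals $\mu_k\otimes\rho_k$ on this set. Likewise, $\mu_{k+2}$ equals $\mu_k\otimes\rho_k\otimes\rho_{k+1}$ on $\Theta_{k+2}$, in coordinates $(\pi_x,u,v)$. In these coordinates,

$$
\pi\{B\subset[k]\}=(1-u)(1-v),
$$

$$
\pi\{B\supset\{k+1,k+2\}\}=v\,\frac{zH_2}{H_1+zH_2}=\frac{\kappa_k(x)\,uv}{1-u+\kappa_k(x)\,u}.
$$

Apply Proposition 4.1(b) with $y=2$. By Lemma 3.1(c), only $\Theta_{k+2}$ contributes over $\Theta_k$. For each $\varepsilon>0$ and $\mu_k$-almost every $\pi_x\in\Theta_k$, we obtain

$$
\iint_{(1-u)(1-v)\ge\varepsilon}\frac{\kappa_k(x)\,uv}{1-u+\kappa_k(x)\,u}\,\rho_k(du)\,\rho_{k+1}(dv)=\eta_{k,2}([\varepsilon,1])<\infty.
$$

Choose $\varepsilon$ so that the domain has positive measure. The integrand is strictly increasing in $\kappa_k(x)$, whereas the right side does not depend on $x$. Hence $\kappa_k$ equals a constant $c_k>0$ almost everywhere on $\Theta_k$.

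**Step 3: a dichotomy.** The pattern listing all of $\mathscr F_k$ is possible, so $\mu_k(\Theta_k)>0$. Let $S_k$ be the set of $x$ for which $\pi_x$ lies in the topological support of $\mu_k$ restricted to $\Theta_k$. It is non-empty and invariant under permutations. By continuity, $\kappa_k=c_k$ on $S_k$.

Let $T_k\subset(0,\infty)$ be the support of $\rho_k$ in the coordinate $t$ of (7). Put $\beta_k(t)=(1+c_kt)/(1+t)$. The product structure and the recursion for $H_j$ give

$$
S_{k+1}=\{(x,t/r_k(x)):x\in S_k,\ t\in T_k\},\qquad r_{k+1}(x,t/r_k(x))=r_k(x)\beta_k(t).\tag{8}
$$

If $(x,z,z')\in S_{k+2}$, symmetry gives $(x,z')\in S_{k+1}$. By (8), this implies

$$
T_{k+1}\subset\beta_k(t)\,T_k\quad\text{for every }t\in T_k.\tag{9}
$$

Suppose that $c_k\ne1$, and fix $x\in S_k$. Every $z$ with $(x,z)\in S_{k+1}$ is a root of

$$
(H_0+zH_1)(H_2+zH_3)-c_{k+1}(H_1+zH_2)^2,
$$

where the $H_j$ are evaluated at $x$. This polynomial has degree at most two. It is not identically zero, since its value at $z=-H_0/H_1$ is $-c_{k+1}H_1^2(1-c_k)^2$. Thus $T_k$ has at most two points. If it has two, the sets $\beta_k(t)T_k$ for $t\in T_k$ are distinct, because $\beta_k$ is injective. In either case, (9) shows that $T_{k+1}$ is a singleton.

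We therefore have two cases.

*Case I: no $T_k$ is a singleton.* Then $c_k=1$ for all $k\ge k_1$. By (8) and (9), adding coordinates does not change $r_k$, and the sets $T_k$ decrease.

Fix $x\in S_k$, put $r=r_k(x)$, and take distinct $t_1,t_2\in T_{2k-1}$. For every $z\in\{t_1/r,t_2/r\}^k$ we have $(x,z)\in S_{2k}$, and so $(z,x)\in S_{2k}$. Consequently,

$$
r_k(z)=r_{2k}(z,x)=r_{2k}(x,z)=r.
$$

The polynomial $H_1-rH_0$ is affine in each of its $k$ variables and vanishes on this grid. It is therefore zero, which gives $h_{s+1}=rh_s$ for $0\le s\le k$. Since $k$ is arbitrary, $D=\{0,1,2,\dots\}$ and $h$ is geometric.

*Case II: some $T_k$ is a singleton.* By (9), so is $T_l$ for every $l\ge k$. If $(x,z,z')\in S_{l+2}$, both $(x,z)$ and $(x,z')$ lie in $S_{l+1}$, so $z=z'$. By symmetry, every point of $S_l$ has equal coordinates when $l\ge k_2:=k+2$.

All marginals of the corresponding law equal the single point carrying $\rho_{l-1}$. By Lemma 3.1(b), this law is unique. A point $(z,\dots,z)\in S_{k_2}$ extends to every later $S_l$ with the same $z$. Replacing $h_s$ by $z^sh_s$, we conclude that

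$$
\mu_l(\Theta_l\setminus\{\pi_l^*\})=0\quad\text{for all }l\ge k_2,\tag{10}
$$

and that $\rho_{l-1}$ is concentrated at the common marginal of $\pi_l^*$.

**Step 4: Case I gives type B.** We may take $h\equiv1$. Balance gives

$$
\tilde\Pi(B)\,\tilde\Pi(B')=\tilde\Pi(B\cup B')\,\tilde\Pi(B\cap B'),
$$

so the support is closed under intersection. Its smallest member is contained in all the others, and is empty by (R1). Balance then gives

$$
\frac{\tilde\Pi(B)}{\tilde\Pi(\emptyset)}=\prod_{i\in B}\frac{\tilde\Pi(\{i\})}{\tilde\Pi(\emptyset)}.
$$

Hence the features are conditionally independent, and $\mu_k$ may be regarded as a measure on their probabilities in $(0,1)^k$. By Proposition 4.1(c), it is a product measure. Being symmetric, it is a multiple of $\nu^{\otimes k}$, where $\nu=\mu_1$. Also $\int p\,\nu(dp)<\infty$, by Proposition 4.1(a). Thus (5) holds with some weights $V_{n,k}$. If $\nu$ is finite, normalize it to be a probability.

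The weights are identified by the classical thinning argument; see Kallenberg (2017, Chapter 3). Summing (5) over patterns gives $\mathbb P(K_n=k)=V_{n,k}\Phi_n^k/k!$, so the laws of the $K_n$ determine the weights. By (5), the randomly ordered columns of a sample of size $t$ are i.i.d. given $K_t$. Hence

$$
K_n\mid K_t\sim{\rm Binomial}(K_t,\Phi_n/\Phi_t),\qquad t\ge n.\tag{11}
$$

If $\nu$ is a probability, then $\Phi_t\uparrow1$ and $K_t\uparrow N$. By (11), $N$ is finite because $K_1$ is, and $K_n$ is mixed binomial with parameters $(N,\Phi_n)$.

If $\nu$ is infinite, then $\Phi_t\uparrow\infty$. Along a subsequence, $K_t/\Phi_t$ converges in law to some $\gamma\in[0,\infty]$. By (11), $\gamma$ is finite because $K_1$ is, and $K_n$ is mixed Poisson with parameter $\gamma\Phi_n$. In both cases the weights are those of type B.

**Step 5: Case II gives type C.** Statement (10) concerns only laws with full support, so we must exclude the others. By $(*)$, it suffices to derive a contradiction from $\mu_k(C_k\setminus\{\pi_k^*\})>0$ for some $k\ge d$.

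Proposition 4.1(b) lets us *extend* a set $E\subset C_k$ of positive measure by $y$ features: the set

$$
\big\{\pi\in C_{k+y}:\ \pi_{|k}\in E,\ \ \pi\{B\supset[k+y]\setminus[k]\}>0\big\}
$$

has positive $\mu_{k+y}$-measure whenever $y=1$ or $y\in D$. If $E$ omits $\pi_k^*$, its extension omits $\pi^*_{k+y}$. Extending repeatedly with $y=1$, we may assume $k\ge k_2$.

*Suppose that $D$ is finite.* Extend by $y=\max D$, and put $l=k+y$. Consider a balanced $\pi$ in the extension, with $\lambda$ as in Lemma 3.1(a). Its support contains $B_0=[l]\setminus[k]$, and every $i\le k$ lies in a supported set $B\subset[k]$. Let $j\in B_0$. Replacing $i$ by $j$ in $B$ gives $\lambda_j\le\lambda_i$, and replacing $j$ by $i$ in $B_0$ gives $\lambda_i\le\lambda_j$.

Thus $\lambda$ is constant, and all sets of size $y$ are in the support. The restriction of $\pi$ to any $l-1$ features therefore covers those features. By Proposition 4.1(c) and symmetry, almost every such $\pi$ has the same marginals as $\pi_l^*$. Lemma 3.1(b) gives $\pi=\pi_l^*$, a contradiction.

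*Suppose that $D$ is infinite.* Extend by $y\in D$ with $y>k$, and then by $y'\in D$ with $y'>k+y$. Put $l=k+y+y'$. We obtain a set of positive measure in $C_l\setminus\{\pi_l^*\}$, whose members support sets of three different sizes.

By (10) and Proposition 4.1(a), some balanced realization $\Pi$ satisfying (R1) has a restriction $\pi_\varphi\in C_l\setminus\Theta_l$ that supports three sizes. For each $i\in\varphi([l])$, use (R1) to choose a set in the support of $\Pi$ that omits $i$. Let $Q$ be the union of these sets and $\varphi([l])$. The supported subsets of $Q$ cover $Q$ and have empty intersection.

Apply Lemma 3.1(a) to the restriction of $\Pi$ to $Q$. The sum of the $j$ largest coordinates of $\lambda$ is concave in $j$, and takes the same value at three different sizes. That value is therefore its maximum over $0\le j\le|Q|$. So every supported set maximizes $\lambda(B)$ over *all* subsets of $Q$. It contains each $i$ with $\lambda_i>0$ and no $i$ with $\lambda_i<0$.

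Covering and empty intersection now force $\lambda=0$. The restriction to $Q$ has full support, and hence $\pi_\varphi\in\Theta_l$. This contradiction completes the proof. $\square$

**Remark 4.1.** Condition (R1) was used only when $D$ is infinite. The theorem therefore also covers Gibbs-type priors with an unbounded number of species that give positive probability to a single species.

We now specialize the theorem to the three postulates of Section 2.

**Corollary 4.1.** *Let a regular model satisfy (F).*

*(a) Postulate iii) holds exactly for types A, B and C. If it holds and the recurrence probability needs both $k$ and $m_i$, the model is of type A. If it holds in product form, the model is of type B.*

*(b) Postulate ii) holds exactly for:*

- *type B;*
- *type A with the Pitman–Yor recurrence probability $(m_i-\sigma)/(n+b+\theta)$ whenever $m_i<n$, for a constant $\theta$;*
- *type C in which the common probability of the features is non-random.*

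*(c) The law of $Y_{n+1}$ depends only on $n$ exactly for Bernoulli processes with a CRM prior and for Dirichlet processes with parameter measure $b\delta_\emptyset+\theta P$, where $\emptyset$ denotes a blank observation. These are also exactly the models satisfying i).*

*Proof.* In type C, let $N$ count the features of positive probability, so that $N=0$ or $N\ge d$. Their common probability is $u_N=1-G_{N-1}/G_N$, and the recurrence probability is $\mathbb E[u_N\mid K_n=k]$. By (R1), $\mathbb P(N=d)>0$ implies $0\in D$.

In type A, write $v_{n,k}=V_{n+1,k}/V_{n,k}$ and $g_{n,k}=V_{n+1,k+1}/V_{n,k}$. Then

$$
g_{n,k}=1-(n+b-k\sigma)v_{n,k},\qquad v_{n,k}\,g_{n+1,k}=g_{n,k}\,v_{n+1,k+1}.\tag{12}
$$

(a) The first claim follows from Theorem 4.1. The recurrence probability does not involve $k$ in type B, nor $m_i$ in type C, which gives the second. Type A does not have product form, since two old species can each recur but cannot recur together. In type C, product form at $y=0$ gives $h_sh_{s+2}=h_{s+1}^2$ for all $s$. Then $h$ is geometric, and the model is mixed binomial.

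(b) In type A, ii) says that $v_{n,k}$ is the same for all $k$ compatible with a frequency below $n$, since each such $k$ is compatible with frequency one. Write this value as $1/(n+b+\theta_n)$. Then (12) gives $\theta_{n+1}=\theta_n$. The converse holds because $m_i=n$ forces $k=1$.

In type C, let $k\ge d$ satisfy $\mathbb P(N=k)>0$. For large $n$, some possible sample has $K_n=k$ and a feature of frequency one. Under ii), $\mathbb E[u_N\mid K_n=k]$ is thus eventually the same for any two such $k$. It converges to $u_k$, because $K_n\to N$. Hence $u_N$ is constant on $\{N\ge d\}$. The converse is immediate.

(c) The two families satisfy i). Conversely, suppose that the law of $Y_{n+1}$ depends only on $n$, and apply Theorem 4.1.

In type A, write $g_{n,k}=g_n$. By (12), $(1-\sigma)/(n+b-k\sigma)$ does not depend on $k$, so $\sigma=0$. Then (12) shows that $(n+b)g_n/(1-g_n)$ is a constant $\theta$. This is the stated Dirichlet prediction rule. Exchangeability of the first two observations fixes the law of the first.

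In type B, the ratio $g(1;n,k)/g(0;n,k)$ equals $(\Phi_{n+1}-\Phi_n)V_{n+1,k+1}/V_{n+1,k}$. Thus $V_{n,k}$ is geometric in $k$ for $n\ge2$, and $K_n$ is Poisson. By (11), for every $n$ it is Poisson with mean $\gamma\Phi_n$, for a single constant $\gamma$. The prior is a CRM.

In type C, the probability of no discovery in the next $t$ observations is $\mathbb E[(G_k/G_N)^t\mid K_n=k]$. Hence the conditional law of $G_k/G_N$ is the same for all possible $k$. Each $k\ge d$ is possible for large $n$, and $G_k$ is strictly increasing for $k\ge d-1$. Comparing the atoms at one gives $\mathbb P(N=k)>0$ for all $k\ge d$.

In particular $0\in D$, so $k=0$ is possible. The value $Y_{n+1}=1$ is possible for $k\ge d$, and therefore also for $k=0$. Thus $d=1$. The largest atom below one is $G_k/G_{k+1}$, so $G_k=G_0c^k$ for some $c>1$. Binomial inversion gives $h_s=G_0(c-1)^s$, and we are back in type B. $\square$

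**Corollary 4.2.** *Let a regular model satisfy (F) and (K). If it has infinitely many features with positive probability, it is of type A or B. If some individual can display two or more features but some number of features is impossible, it is of type C.*

*Proof.* Type C has finitely many features. Type A has $D\subset\{0,1\}$, and a regular model of type B has $D=\{0,1,2,\dots\}$. $\square$

For example, take $D=\{2\}$, so that observations are the edges of a network without loops. Suppose that a regular exchangeable model predicts edges from the vertex degrees, and predicts the number of new vertices from the numbers of edges and vertices. Then there are finitely many vertices, and the degrees have no effect on attachment.

## 5 Discussion and conclusions

Under (F) and regularity, Theorem 4.1 and Corollary 4.1 give the full classification for postulates i)–iii), with no assumption on the likelihood. They also explain the lack of examples for iii). A recurrence probability that uses both a feature's frequency and the number of distinct features is available only when features exclude one another.

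Postulate (F) cannot be dropped, and dropping it produces such examples. Fix $d\ge2$, let $N>d$ have an unbounded distribution, and put $a_N=\binom Nd$. Given $N$, let $\tilde\Pi$ be uniformly distributed on the simplex of probabilities on the $d$-subsets of $[N]$. This model is regular, and

$$
q(M)=\mathbb E\big[N^{\underline k}/(a_N)_n\big]\prod_Bn_B!,
$$

where $n_B$ counts the rows equal to $B$. The posterior of $N$ depends only on $(n,k)$. Given $N$ and the sample, the recurrence probability and the probability of $y\ge1$ new features are

$$
\frac{m_i+\binom{N-1}{d-1}}{n+a_N}\qquad\text{and}\qquad\frac{\binom{N-k}y\binom k{d-y}}{n+a_N}.
$$

So iii) holds. The coefficient of $m_i$ is $\mathbb E[(n+a_N)^{-1}\mid K_n=k]$, and it does depend on $k$. Otherwise, taking $k=nd$ would bound it by $1/\binom{nd}d$, whereas $n$ times its mean tends to one. This model predicts from which features occurred together, and by Corollary 4.1 every regular example outside type A must do so.

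Condition (R2) cannot be dropped either. Let $X_j=[L_j]$, with $L_j$ i.i.d. geometric on $\{0,1,\dots\}$. The frequencies determine the sample up to order, and the number of new features is $(L_{n+1}-K_n)^+$. Thus (F), (K) and (R1) hold, although the model is of none of the three types.

Our results do not cover a deterministically bounded number of features, features confined to one individual, or features displayed with multiplicities. In the last case, it would be natural to ask which count likelihoods the same two postulates allow.

## References

Bacallado, S., Battiston, M., Favaro, S. and Trippa, L. (2017). Sufficientness postulates for Gibbs-type priors and hierarchical generalizations. *Statist. Sci.* 32, 487–500.

Battiston, M., Favaro, S., Roy, D. M. and Teh, Y. W. (2018). A characterization of product-form exchangeable feature probability functions. *Ann. Appl. Probab.* 28, 1423–1448.

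Beraha, M., Camerlenghi, F. and Ghilotti, L. (2025). Extended feature allocation models. arXiv:2502.10257.

Birch, M. W. (1963). Maximum likelihood in three-way contingency tables. *J. R. Stat. Soc. B* 25, 220–233.

Broderick, T., Pitman, J. and Jordan, M. I. (2013). Feature allocations, probability functions, and paintboxes. *Bayesian Anal.* 8, 801–836.

Camerlenghi, F. and Favaro, S. (2021). On Johnson's "sufficientness" postulates for feature-sampling models. *Mathematics* 9, 2891.

Campbell, T., Cai, D. and Broderick, T. (2018). Exchangeable trait allocations. *Electron. J. Stat.* 12, 2290–2322.

De Blasi, P., Favaro, S., Lijoi, A., Mena, R. H., Prünster, I. and Ruggiero, M. (2015). Are Gibbs-type priors the most natural generalization of the Dirichlet process? *IEEE Trans. Pattern Anal. Mach. Intell.* 37, 212–229.

Doshi-Velez, F. and Williamson, S. A. (2017). Restricted Indian buffet processes. *Stat. Comput.* 27, 1205–1223.

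Fabius, J. (1973). Two characterizations of the Dirichlet distribution. *Ann. Statist.* 1, 583–587.

Geiger, D., Meek, C. and Sturmfels, B. (2006). On the toric algebra of graphical models. *Ann. Statist.* 34, 1463–1492.

Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. *J. Math. Sci.* 138, 5674–5685.

James, L. F. (2017). Bayesian Poisson calculus for latent feature modeling via generalized Indian buffet process priors. *Ann. Statist.* 45, 2016–2045.

Johnson, W. E. (1932). Probability: the deductive and inductive problems. *Mind* 41, 409–423.

Kallenberg, O. (2017). *Random Measures, Theory and Applications*. Springer.

Lo, A. Y. (1991). A characterization of the Dirichlet process. *Statist. Probab. Lett.* 12, 185–187.

Pitman, J. (1996). Some developments of the Blackwell–MacQueen urn scheme. In *Statistics, Probability and Game Theory*, 245–267. Institute of Mathematical Statistics.

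Regazzini, E. (1978). Intorno ad alcune questioni relative alla definizione del premio secondo la teoria della credibilità. *Giorn. Ist. Ital. Attuari* 41, 77–89.

Ryser, H. J. (1957). Combinatorial properties of matrices of zeros and ones. *Canad. J. Math.* 9, 371–377.

Zabell, S. L. (1997). The continuum of inductive methods revisited. In *The Cosmos of Science*, 351–385. University of Pittsburgh Press.
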